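# The Price of Overestimating the Factor Numbers in Iterative Least Squares for Gaussian Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

The iterative least squares algorithm of He, Zhao and Zhou (2023) fits $T$ matrices of size $p_1\times p_2$ with too many factors, and then reads the true factor numbers from eigenvalue ratios of the fit. We determine how far this can be trusted under Gaussian errors, with at least two spare row factors and one spare column factor. Suppose that the factors are strong with separable covariance, and that the initial weights are well aligned with the loadings. Our main example has one noisier row direction, orthogonal to the loadings. If $p_2\gg(T+p_1)^2$, the iteration locks onto that direction in logarithmically many steps and creates one spurious row factor. When the direction is a single row, the squared error of the common component in that row has order $1/T$, which is $p_1$ times the rate known for the correct factor numbers. At the global least squares fit, the ratio estimator of the row number is consistent for all well-conditioned Gaussian errors if and only if $p_2=o\{Tp_1(T+p_1)\}$. When $p_1=o(T)$, the same boundary holds for the limits of the algorithm, and we find its exact constant in the example. This disproves the unrestricted consistency theorem stated for the estimator.

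**Keywords:** Eigenvalue ratio; Least squares; Matrix factor model; Overestimation; Spurious factor.

## 1 Introduction

The matrix factor model of Wang, Liu and Chen (2019) is

$$X_t=S_t+E_t,\qquad S_t=RF_tC^\top,\qquad t=1,\dots,T. \tag{1.1}$$

Here $R$ and $C$ are $p_1\times k_1$ and $p_2\times k_2$ loading matrices, $F_t$ is the factor matrix and $E_t$ is the idiosyncratic error. Since $k_1$ and $k_2$ are unknown, it is natural to fit larger working numbers $m_1$ and $m_2$.

He, Zhao and Zhou (2023), henceforth HZZ, build on the diversified projections of Fan and Liao (2022). They show that overestimation is harmless when the factors are estimated with exogenous weights. They then update the weights by least squares, which gives their RPILS algorithm. Their rates for the iterates assume $m_i=k_i$. To justify that assumption, they run the algorithm with $m_i>k_i$ and apply an eigenvalue-ratio rule to the fitted factors. Their Theorem 3.6 asserts that this rule is consistent, with no restriction on the relative sizes of $T,p_1,p_2$. Two questions arise. Do the rates for the iterates survive overestimation? When is the rule consistent?

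For vector models, Moon and Weidner (2015) and Liao et al. (2026) give conditions under which spare factors leave inference valid. Barigozzi and Cho (2020) observe that spare principal components can concentrate on a few coordinates and spoil entrywise accuracy. That is the closest precedent for our first result. For Tucker models, Luo and Zhang (2022) bound the total error under an overestimated rank. The ratio rule of Ahn and Horenstein (2013) works because the leading noise eigenvalues of a matrix have a common order. For matrix and tensor factor models, Yu et al. (2022), Han, Chen and Zhang (2022) and Barigozzi et al. (2022) avoid this issue by adding a penalty to the ratio. It is also known that unequal error variances bias the singular vectors of very elongated matrices (Zhang, Cai and Wu, 2022). We know of no earlier description of the spare directions produced by the iteration, and no necessary and sufficient condition for the rule of HZZ.

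The mechanism in this paper needs two cross-sectional directions. When $p_2$ is large, each spare column direction captures noise energy of about $p_2$ times the error variance. All spare columns therefore select the *same* noisiest row direction, each with its own time series. The remaining spare rows receive much less energy, and a large gap opens inside the noise spectrum.

We make three contributions, all for Gaussian errors. First, in a model with one noisier row direction and $p_2\gg(T+p_1)^2$, we follow the algorithm through all its iterations. This shows that the entrywise rates of HZZ do not extend to overestimated factor numbers. Second, we obtain the spectrum of the resulting fit, with exact constants when $p_1=o(T)$. Third, we find the consistency boundary of the ratio rule, for the global fit in all shapes and for the algorithm when $p_1=o(T)$. Beyond the boundary, we locate the step at which the answer turns from right to wrong, up to an additive constant.

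Section 2 studies the overfitted iteration, Section 3 treats the ratio rule, and Section 4 discusses the scope of the results. All proofs are in the supplementary materials.

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_j$ the $j$-th largest singular value. We write $P_A$ for the projection on the column space of $A$, and $P_A^\perp=I-P_A$. The matrices $\bar R,\bar C$ are orthonormal bases of the loading spaces. Limits are taken as $T,p_1,p_2\to\infty$, and $x\sim y$ means $x/y\to1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the factor numbers and the constants in the assumptions. "With high probability" means with probability tending to one.

## 2 Iterative Least Squares with Overestimated Factor Numbers

### 2.1 The estimators

The numbers $k_1,k_2\ge1$, $m_1\ge k_1+2$ and $m_2\ge k_2+1$ are fixed. Put

$$d=m_2-k_2,\qquad n=T+p_1,\qquad N=T+p_1+p_2 .$$

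A *fit* is a pair $U\in\mathbb R^{p_1\times m_1}$, $V\in\mathbb R^{p_2\times m_2}$ with orthonormal columns. Its core is $G_t=U^\top X_tV$, and its common component is $\hat S_t=UG_tV^\top$. Let $\lambda_1\ge\dots\ge\lambda_{m_1}$ be the eigenvalues of $\sum_tG_tG_t^\top$.

RPILS starts from $U_0=W_1/\sqrt{p_1}$ and $V_0=W_2/\sqrt{p_2}$, where $W_1,W_2$ are the weights. With $G_t$ the core of $(U_s,V_s)$, it sets

$$U_{s+1}\in\arg\min_{U^\top U=I}\sum_t\|X_t-UG_tV_s^\top\|_F^2,\qquad V_{s+1}\in\arg\min_{V^\top V=I}\sum_t\|X_t-U_{s+1}G_tV^\top\|_F^2 .$$

Up to scaling, this is Algorithm 1 of HZZ. A *limit fit* is an accumulation point of $(U_s,V_s)$ as $s\to\infty$. A *least squares fit* is a global minimizer of $\sum_t\|X_t-\hat S_t\|_F^2$.

### 2.2 Theoretical properties

**Assumption 2.1.** The loadings are deterministic, with bounded condition numbers, and $\Lambda^2:=T\|R\|^2\|C\|^2\gg N$. The factors are independent of the errors, and $T^{-1}\sum_t\mathrm{Vec}(F_t)\mathrm{Vec}(F_t)^\top\to I$ in probability.

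**Assumption 2.2.** The weights are deterministic, $W_i^\top W_i=p_iI$, and both $\sigma_{k_1}(U_0^\top\bar R)$ and $\sigma_{k_2}(V_0^\top\bar C)$ are bounded away from zero.

**Assumption 2.3.** The $Tp_1p_2$ errors are jointly centered Gaussian. The eigenvalues of their covariance matrix are bounded away from zero and infinity.

**Assumption 2.4.** The columns of $E_1,\dots,E_T$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=I+\delta aa^\top$. Here $\delta>0$ is fixed, $\|a\|=1$ and $R^\top a=0$.

Assumption 2.1 covers any fixed nonsingular separable factor covariance, which can be absorbed into the loadings. The factors are *strong* if $\Lambda^2\asymp Tp_1p_2$, as in HZZ. Assumption 2.2 gives the weights the best order of alignment allowed in their theory.

Assumption 2.4 is a special case of Assumption 2.3 and provides our examples. The choice $a=e_1$ gives independent errors with one noisier row. The choice $a=\mathbf 1/\sqrt{p_1}$ gives the row equicorrelation used in the simulations of HZZ. Define

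$$\epsilon=\sqrt{n/p_2},\qquad \tau=\sqrt N/\Lambda,\qquad \kappa=\epsilon+\tau^2,\qquad \mathcal L=\sum_t\|a^\top(\hat S_t-S_t)\|^2 .$$

The first theorem describes the whole trajectory.

**Theorem 2.1.** *Let Assumptions 2.1, 2.2 and 2.4 hold, with $p_2\gg n^2$ and $\Lambda^2\gg p_2\sqrt n$. Put $\alpha=\|U_1^\top a\|$ and $\eta_s=\min\{1,(1+\delta)^{-s}/\alpha\}$. Then $1/\alpha=O_p(\sqrt n)$. With high probability, uniformly over $s\ge2$, the fit $(U_s,V_s)$ satisfies $\|P_{U_s}^\perp a\|\lesssim\eta_s+\kappa$ and*

$$\frac{\lambda_{k_1+1}}{p_2}=d(1+\delta)+O(\eta_s)+o(1),\qquad \frac{\mathcal L}{p_2}=d(1+\delta)+O(\eta_s)+o(1),$$

$$c\,\eta_s-O(\epsilon+\tau)\le\sqrt{\lambda_{m_1}/p_2}\le\sqrt{\lambda_{k_1+2}/p_2}\lesssim\eta_s+\kappa ,$$

*where $c>0$ is a constant. The lower bound also holds at $s=1$.*

The condition on $\Lambda$ is automatic for strong factors. The spare eigenvalues start with a common order. After $O_p(\log n)$ steps, all but one begin to decay geometrically. The next theorem shows where they settle.

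**Theorem 2.2.** *Let Assumptions 2.1 and 2.4 hold. Consider either a least squares fit with $p_2\gg n$, or a limit fit under the conditions of Theorem 2.1. With high probability, $\|P_U^\perp a\|\lesssim\epsilon$ and*

$$\lambda_1\asymp\lambda_{k_1}\asymp\Lambda^2,\qquad \lambda_{k_1+1}\sim\mathcal L\sim d(1+\delta)p_2,\qquad \lambda_{k_1+2}\lesssim n .$$

*A least squares fit also has $\lambda_{m_1}\gtrsim n$. If $p_1=o(T)$, then both kinds of fit satisfy*

$$\lambda_j\sim\{k_2+d(1+1/\delta)^2\}\,T,\qquad k_1+2\le j\le m_1. \tag{2.1}$$

Take $a=e_1$. The fitted loading space then asymptotically contains a coordinate vector, however diversified the initial weights were. Moreover,

$$\frac1{Tp_2}\sum_{t,j}(\hat S_{t,1j}-S_{t,1j})^2\sim\frac{d(1+\delta)}{T}. \tag{2.2}$$

For strong factors and the correct factor numbers, Theorems 3.3 and 3.5 of HZZ give squared entrywise error $O_p\{1/(Tp_1)\}$ in this regime. Overestimation thus loses a factor $p_1$. No row can do worse in order than (2.2), because the total squared error is $O(N)$ by Lemma S2.4.

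## 3 Determining the Number of Factors

### 3.1 The consistency boundary

The rule of HZZ for the row number is

$$\hat k_1=\arg\max_{1\le j<m_1}\lambda_j/\lambda_{j+1},$$

where $x/0=\infty$ for $x>0$ and $0/0=1$. We begin with a sufficient condition.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold, with $p_2^2=o(\Lambda^2n)$. With high probability, $\hat k_1=k_1$ at every least squares fit. If also Assumption 2.2 holds and $p_1=o(T)$, the same is true at all iterates $s\ge1$ and all limit fits.*

The condition $p_2^2=o(\Lambda^2n)$ cannot be improved in order.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.4 hold, with $p_2^2\gg\Lambda^2n$.*

*(1) With high probability, $\hat k_1=k_1+1$ at every least squares fit.*

*(2) Suppose also that the conditions of Theorem 2.1 hold, and put*

$$s^*=\frac{\log\{1/(\alpha\tau)\}}{\log(1+\delta)} .$$

*There is a constant $c$ such that, with high probability, $\hat k_1=k_1$ for $1\le s\le s^*-c$, whereas $\hat k_1>k_1$ for all $s\ge s^*+c$ and at all limit fits.*

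The loading spaces are captured as soon as $\Lambda^2\gg N$. Thus any imbalance $p_2\gg n$ opens a window $p_2\ll\Lambda^2\ll p_2^2/n$ in which least squares finds the factors but miscounts them. For strong factors, $s^*$ lies between $\frac12\log_{1+\delta}(Tp_1)-O(1)$ and $\frac12\log_{1+\delta}(Tp_1n)+O_p(1)$.

**Corollary 3.1.** *Suppose that the factors are strong.*

*(1) At the least squares fit, $\hat k_1$ is consistent for every model satisfying Assumptions 2.1 and 2.3 if and only if*

$$p_2=o\{Tp_1(T+p_1)\}.$$

*If $p_1=o(T)$, the same equivalence holds for limit fits under Assumption 2.2.*

*(2) Let Assumptions 2.1, 2.2 and 2.4 hold, with $p_1=o(T)$. Suppose that $\lambda_{\min}(R^\top R/p_1)\,\mathrm{tr}(C^\top C/p_2)\to\mu$ and $p_2/(T^2p_1)\to\xi\in[0,\infty]$. Put*

$$\xi^*=\frac{\mu\{k_2+d(1+1/\delta)^2\}}{d^2(1+\delta)^2}.$$

*With high probability, least squares fits and limit fits have $\hat k_1=k_1$ if $\xi<\xi^*$, and $\hat k_1=k_1+1$ if $\xi>\xi^*$.*

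The constant can be small. Take the design in Section 4.3 of HZZ, center the row loadings, and remove the serial and column correlations. Its limiting parameters are $k_2=2$, $d=6$, $\delta=1$ and $\mu=2/9$, for which $\xi^*=13/324\approx0.04$. All their reported experiments have $p_2/(T^2p_1)\le0.0025$.

### 3.2 A counterexample with independent errors

Let $k_1=k_2=1$ and $m_1=m_2\ge3$. Let $p_1=T$ be a power of two and $p_2=T^4$. Take independent random signs $F_t$, and set

$$R=\sqrt{p_1/(p_1-1)}\,(0,1,\dots,1)^\top,\qquad C=\mathbf 1 .$$

Let the errors be independent centered Gaussians, with variance $2$ in the first row and $1$ elsewhere. Let $W_i$ consist of the first $m_i$ Walsh–Hadamard columns, which include $\mathbf 1$.

The loadings and weights are bounded, and their alignments tend to one. The variables $T^{-1/2}\sum_tF_te_{t,ij}$ are again independent Gaussians. Hence each covariance sum in Assumptions 3.2 and 3.4 of HZZ has a bounded number of nonzero terms, and all hypotheses of their Theorem 3.6 hold.

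Yet Theorem 3.2 shows that the algorithm, iterated to convergence, gives $\mathbb P(\hat k_1=k_1)\to0$. The faulty step in their proof infers bounded ratios of noise eigenvalues from upper bounds alone.

## 4 Discussion

Overestimation keeps the total error of the least squares fit at order $N$, but it can place a fixed share of that error in one row direction. This concentration limits both the entrywise rates and the ratio rule. The rule is repaired by a penalty of the kind used by Yu et al. (2022). Indeed, by (S2) below, $\lambda_j/(\lambda_{j+1}+N)$ diverges at $j=k_1$ and is bounded elsewhere.

Our statements are asymptotic, and we report no simulations. Consistency of the unpenalized rule for the algorithm, and the constant in (2.1), are proved only for $p_1=o(T)$. We do not settle whether the rule can fail under exactly white noise, or treat non-Gaussian errors.

---

# Supplementary Materials

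Section S1 proves the main theorems from the auxiliary results in Section S2.

## S1 Proofs of the main theorems

### S1.1 Conventions

An array $D=(D_t)_{t\le T}$ is multiplied by matrices slice by slice, and $\langle D,D'\rangle=\sum_tD_t^\top D_t'$. We identify $D$ with the matrix $[D_1,\dots,D_T]$ when writing $\|D\|$, $\|D\|_F$, $\sigma_j(D)$ or $DD^\top$. Thus $\lambda_j=\sigma_j^2(G)$. The *components* of $D$ are the matrices $De_j$, each with $T$ columns.

We call $D$ *thin* if its rank is bounded, and *carried by $U$* if $P_UD=D$. For thin $D$ we have $\|D\|_F\lesssim\|D\|$ and $\|\langle D',D\rangle\|\lesssim\|D'\|\|D\|$. Remainders are measured in $\|\cdot\|$.

We work on an event of probability tending to one, on which all estimates are deterministic and uniform in $s$. By Assumption 2.1, uniformly over $\|V\|,\|Q\|\le1$,

$$(SV)(SV)^\top=T\|C^\top V\|_F^2\,RR^\top+o(\Lambda^2),\qquad \langle S,QS\rangle=T\,\mathrm{tr}(QRR^\top)\,CC^\top+o(\Lambda^2). \tag{S1}$$

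In particular, $\sigma_{k_1}(SV)\asymp\Lambda$ when $\|\bar C^\top V\|\gtrsim1$, and $\|Sv\|_F\asymp\Lambda\|P_Cv\|$.

Call a fit *accurate* if $\|\hat S-S\|_F\lesssim\sqrt N$. For such a fit, $P_U^\perp S=P_U^\perp(S-\hat S)$, its column analogue, and Weyl's inequality give

$$\|P_U^\perp P_R\|+\|P_V^\perp P_C\|\lesssim\tau,\qquad \lambda_j\sim\sigma_j^2(S)\asymp\Lambda^2\ \ (j\le k_1),\qquad \lambda_{k_1+1}\lesssim N. \tag{S2}$$

**Rescaled units.** Suppose that Assumption 2.4 holds and $p_2\gg n$. For the rest of this subsection, in S1.2 and S1.3, and where indicated in S2, we divide $X,S,E$ by $\sqrt{p_2}$. The signal then has size $1/\tau$, while $\|EV\|\lesssim1$ and $\|E\bar C\|\lesssim\epsilon$. Define $\hat\Sigma[D]=EP_C^\perp\langle E,D\rangle$. By Lemma S2.1, for all thin $D$ with boundedly many components,

$$\|\hat\Sigma[D]-\Sigma D\|\lesssim\epsilon\|D\|. \tag{S3}$$

For a thin $p_1\times T$ matrix $D$, this gives $\|P_C^\perp\langle X,D\rangle\|^2=\langle D,\hat\Sigma[D]\rangle\asymp\|D\|_F^2$. Hence $\langle X,\cdot\rangle$ is injective on the matrices carried by $U$.

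Call an accurate fit *regular* if each $v\in\mathrm{span}(V)$ equals $\langle X,A(v)\rangle$ for some $A(v)$ carried by $U$. The map $A$ is then unique and linear, and

$$Xv=Sv+EP_Cv+\hat\Sigma[A(v)],\qquad \|P_C^\perp v\|^2=\langle A(v),\hat\Sigma[A(v)]\rangle\asymp\|A(v)\|_F^2. \tag{S4}$$

Rotating the columns of $V$ does not affect the spaces generated by the algorithm. We may therefore write $V=(V_\parallel,V_\perp)$, where the $d$ columns of $V_\perp$ span $\mathrm{span}(V)\cap\mathrm{span}(C)^\perp$ and $\|P_C^\perp V_\parallel\|\lesssim\tau$. Put $Z=XV=(Z_\parallel,Z_\perp)$ and $B=A(V_\perp)$. Then

$$\begin{gathered}Z=SV+\Sigma A(V)+O(\epsilon),\qquad Z_\parallel=SV_\parallel+O(\epsilon+\tau),\qquad Z_\perp=\Sigma B+O(\epsilon),\\ \langle B,\Sigma B\rangle=I+O(\epsilon),\qquad \langle X\bar C,B\rangle=0 .\end{gathered} \tag{S5}$$

We track two angles $\vartheta,\psi\in[0,\pi/2]$ and a measure $\gamma\ge0$ of nondegeneracy:

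$$\cos\vartheta=\|U^\top a\|,\qquad \cos\psi=\min_{h\ne0}\frac{\|a^\top Bh\|}{\|Bh\|_F},\qquad \gamma^2=\min_{\|H\|_F=1}\sum_t\{\mathrm{tr}(H^\top U^\top B_t)\}^2 .$$

Note that $a^\top Bh=(U^\top a)^\top U^\top Bh$ and $\|Bh\|_F\le2\|h\|$. Also $U^\top Z_\perp=(U^\top\Sigma U)U^\top B+O(\epsilon)$. Taking $H$ of rank one therefore gives

$$\tfrac12\gamma\cos\vartheta\le\cos\psi\le\cos\vartheta,\qquad \sigma_{m_1}(G)\ge\gamma-O(\epsilon). \tag{S6}$$

Finally, let $P_*$ project on $\mathrm{span}(R,a)$. Put $\rho=1/(1+\delta)$ and $f(x)=\arctan(\rho\tan x)$, with $f(\pi/2)=\pi/2$. Multiplication by $\Sigma$ changes the angle between a vector and $\mathrm{span}(a)$ from $x$ to $f(x)$.

### S1.2 Proof of Theorem 2.1

By Lemmas S2.4 and S2.5, the iterates are regular, $\gamma_1\gtrsim1$ and $1/\alpha=O_p(\sqrt n)$. The hypotheses give $\kappa=o(n^{-1/2})$, so we may assume $\kappa=o(\alpha)$. This also gives $(\epsilon+\tau)\log(2/\alpha)=o(1)$. We now solve the recursions (a)–(c) of Proposition S2.1.

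*Step 1: the row space finds $a$.* Let $s_0$ be the first $s\ge1$ with $\vartheta_s\le\pi/4$, and put $y_s=\cot\vartheta_s$. Suppose that $s<s_0$ and $\gamma_j\ge c_1$ for all $j\le s$. By (a), $y_{j+1}=(1+\delta)y_j+O(\kappa/c_1)$. Hence

$$y_j\sim(1+\delta)^{j-1}y_1\quad\text{uniformly for } j\le s+1 .$$

Since $y_s<1$, we get $s\lesssim\log(2/\alpha)$ and $\sum_{j\le s+1}\cos^2\vartheta_j\le c_2:=1+2/(1-\rho^2)$. By (c), $\gamma_{s+1}\ge\gamma_1e^{-\delta c_2}-o(1)$. A sufficiently small constant $c_1$ closes the induction. Thus $s_0$ is finite, $(1+\delta)^{s_0}\asymp1/\alpha$, and $\gamma_s\ge c_1$ for $s\le s_0$.

Part (c) always gives $\gamma_{s+1}\ge\rho\gamma_s-O(\epsilon+\tau)$. Therefore

$$\gamma_s\ge c\,\eta_s-O(\epsilon+\tau)\quad\text{for all }s\ge1. \tag{S7}$$

*Step 2: all spare columns follow.* Fix a small constant $\psi_*>0$ and put $\phi_s=\pi/2-\psi_s$. For each fixed $j$ and all large samples, (a), (S6) and (S7) give

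$$\vartheta_{s_0+j}\le2\rho^j,\qquad \phi_{s_0+j}\ge c_3\rho^j,$$

where $c_3$ does not depend on $j$. There is $c_4>0$ such that $\pi/2-f(x)\ge(1+2c_4)(\pi/2-x)$ on $[\psi_*,\pi/2]$. The error in (b) is $O(\rho^{2j})+o(1)$. For each fixed $j$ beyond a constant, it is therefore at most $c_4\phi_{s_0+j}$. From then on, $\phi_s$ grows by a factor $1+c_4$ at each step while $\psi_s\ge\psi_*$. Hence $\psi_{s_1}<\psi_*$ for some $s_1=s_0+O(1)$.

*Step 3: contraction.* Since $\vartheta_s\le\psi_s$, part (b) gives

$$\psi_{s+1}\le\rho\psi_s+O(\psi_s^2+\kappa)\quad\text{whenever }\psi_s\le1 .$$

Choose $\rho_1\in(\rho,\sqrt\rho)$, and choose $\psi_*$ so that the right side is at most $\rho_1\psi_s+O(\kappa)$ when $\psi_s\le\psi_*$. Then $\psi_s$ stays below $\psi_*$ after $s_1$, and $\psi_{s_1+j}\lesssim\rho_1^j+\kappa$. Substituting this in the quadratic term gives $\psi_{s_1+j}\lesssim\rho^j+\kappa$. Thus

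$$\vartheta_s\le\psi_s\lesssim\eta_s+\kappa\quad\text{for all }s\ge1. \tag{S8}$$

Lemma S2.6 now gives the claims on $\lambda_{k_1+1}$ and $\mathcal L$. The lower bound on $\lambda_{m_1}$ follows from (S6) and (S7). The upper bound follows from $\sigma_{k_1+2}(G)\le\|P_*^\perp Z\|$ and Proposition S2.1(d). ∎

### S1.3 Proof of Theorem 2.2

By Lemma S2.4, both kinds of fit are accurate and stationary. The claim on $\lambda_1,\dots,\lambda_{k_1}$ is (S2).

*Step 1: the fit is regular and $\psi=o(1)$.* The arrays $A(V_s)$ of the iterates are bounded by (S4). Regularity and (S8) therefore pass to every limit fit.

Consider a least squares fit. For given $U$, singular value duality shows that $\max_V\|U^\top XV\|_F^2$ is the maximum of $\sum_{j\le m_2}\|\langle X,D_j\rangle\|^2$ over Frobenius-orthonormal $p_1\times T$ matrices $D_j$ carried by $U$. By (S3),

$$\|\langle X,D_j\rangle\|^2=\|\langle X\bar C,D_j\rangle\|^2+1+\delta\|a^\top D_j\|^2+O(\epsilon).$$

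The singular values involved are thus nonzero. Hence the fit is regular, and the optimal $D_j$ can be any orthonormal basis of the range of $A$.

The first terms sum to at most $\|P_UX\bar C\|_F^2$. Enlarging $\mathrm{span}(U)$ to contain $R$ bounds this by $\|P_RX\bar C\|_F^2+O(\epsilon^2)$. For comparison, take a row space containing $R$ and $a$. Let $k_2$ of the $D_j$ span the components of $P_RX\bar C$, and let the other $d$ have the form $ag^\top$. Optimality gives

$$\sum_{j\le m_2}\|a^\top D_j\|^2\ge d-O(\epsilon).$$

We have $\langle P_UXV_\parallel,A(v)\rangle=V_\parallel^\top v$. So the range of $A$ is the orthogonal sum of the spans of the components of $P_UXV_\parallel$ and of $B$. The first span contributes $o(1)$ to the last sum, since $P_UXV_\parallel=SV_\parallel+O(1)$. The second has dimension $d$, so $\psi=o(1)$.

In both cases, Lemma S2.6 now gives the claims on $\lambda_{k_1+1}$ and $\mathcal L$.

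*Step 2: the order of the small eigenvalues.* Rotate $V=(v_j)$ so that $\langle G,G\rangle=\mathrm{diag}(h_j)$, in decreasing order. Put $Z_j=Xv_j$. Stationarity gives $A_j:=A(v_j)=P_UZ_j/h_j$, so $\|A_j\|_F^2=1/h_j$.

For $j\le k_2$, accuracy gives $h_j\asymp\tau^{-2}$. Hence $\|A_j\|+\|P_C^\perp v_j\|\lesssim\tau$.

For $j>k_2$, accuracy gives $h_j\lesssim1$. Hence $\|Sv_j\|_F\lesssim1$ and $\|P_Cv_j\|\lesssim\tau$. By (S5) and Step 1,

$$A_j=(1+\delta)^{-1/2}ag_j^\top+o(1),\qquad h_j=1+\delta+o(1),\qquad\text{where } g_j=A_j^\top a/\|A_j^\top a\|.$$

For every $j$, (S4) gives

$$P_*^\perp Z_j=h_j^{-1}P_*^\perp P_UZ_j+P_*^\perp EP_Cv_j+P_*^\perp(\hat\Sigma[A_j]-\Sigma A_j). \tag{S9}$$

Since $P_U$ commutes with $ZZ^\top$, we have $\|P_*^\perp P_UZ\|\le\|P_*^\perp Z\|$. So (S9) yields $\|P_*^\perp Z\|\le(\rho+o(1))\|P_*^\perp Z\|+O(\epsilon)$. Therefore

$$\|P_*^\perp P_UZ\|\le\|P_*^\perp Z\|\lesssim\epsilon .$$

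This proves the bound on $\lambda_{k_1+2}$. Moreover $P_UZ=P_*P_UZ+O(\epsilon)$ and $\sigma_{k_1+1}(P_UZ)\gtrsim1$, so Lemma S2.2(a) gives $\|P_U^\perp P_*\|\lesssim\epsilon$.

For $j\le k_2$, (S9) now reads

$$P_*^\perp Z_j=P_*^\perp EP_Cv_j+o(\epsilon). \tag{S10}$$

At a least squares fit, $U$ is a leading singular space of $Z$. Thus $\sigma_{m_1}(G)=\sigma_{m_1}(Z)\ge\sigma_{m_1}(P_*^\perp E\bar C)-o(\epsilon)\gtrsim\epsilon$, by Lemma S2.1(b).

*Step 3: the $g_j$ lie near a small subspace.* From now on $p_1=o(T)$, so $\epsilon^2\sim T/p_2$. Let $Y$ be the $T\times p_2$ matrix with rows $a^\top E_tP_C^\perp$. Then $\hat\Sigma[ag^\top]=EY^\top g$.

For $j>k_2$, (S4) gives $\|P_U^\perp Z_j\|=o(1)$, so $\|a^\top P_U^\perp Z_j\|=o(\epsilon)$. Using (S3), (S4) and $P_a^\perp A_j=o(1)$, we obtain

$$h_ja^\top A_j=a^\top Z_j+o(\epsilon)=a^\top A_jYY^\top+o(\epsilon).$$

That is, $\|(YY^\top-h_jI)g_j\|=o(\epsilon)$. So all but $o(1)$ of the mass of $g_j$ lies in a spectral interval of $YY^\top$ of length $o(\epsilon)$.

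We use the following theorem of Bai and Yin (1988). If $Y_0$ is a $T\times p$ standard Gaussian matrix, $T\to\infty$ and $T/p\to0$, then the empirical spectral law of $(Y_0Y_0^\top-pI)/\sqrt{Tp}$ converges in probability to the semicircle law.

The limit has no atoms. Hence, with high probability, every interval of the above length contains at most $q$ eigenvalues of $YY^\top$, for a deterministic $q=o(T)$. Each $g_j$ is then within $o(1)$ of a span of $q$ consecutive eigenvectors. Let $\mathcal T\subset\mathbb R^T$ be the sum of these $d$ spans and the span of the $k_1k_2$ factor series. It has dimension $o(T)$. Given $Y$ and the factors, it takes at most $T^d$ values.

The array $P_a^\perp E$ is independent of $Y$ and the factors. Apply Lemma S2.1(d) to every possible $\mathcal T$, with $\mathcal W=\mathrm{span}(C)+Y^\top\mathcal T$, and take a union bound. Uniformly over unit $x\perp a$ and unit $w\in\mathcal W$,

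$$\|x^\top Ew\|\sim\epsilon,\qquad \|(x^\top Ew)P_{\mathcal T}\|=o(\epsilon). \tag{S11}$$

*Step 4: the constant.* Let $\mathcal U=\mathrm{span}(U)\cap\mathrm{span}(R,a)^\perp$, which has dimension $m_1-k_1-1$. For unit $x\in\mathcal U$ and $j>k_2$, (S9) and (S3) give

$$x^\top Z_j=(1+1/\delta)\,x^\top Ew_j+o(\epsilon),\qquad w_j=(1+\delta)^{-1/2}Y^\top P_{\mathcal T}g_j,\qquad \|w_j\|\to1 .$$

Let $\Pi$ apply $P_{\mathcal T}$ to the time index of each component. By the last display, (S10) and (S11), uniformly in $x$,

$$\|x^\top Z\|^2\sim\{k_2+d(1+1/\delta)^2\}\epsilon^2,\qquad \|x^\top Z\Pi\|=o(\epsilon).$$

Now write $P_UZ=P_UP_*Z+P_UP_*^\perp Z$. The second term is $O(\epsilon)$. The first has rank $k_1+1$, with nonzero singular values bounded below. The orthogonal complement of its column space in $\mathrm{span}(U)$ is $\mathcal U$. Its row space is within $o(1)$ of the range of $\Pi$, because $Z(I-\Pi)=o(1)$ by (S4). Lemma S2.2(b) therefore gives $\sigma_{k_1+1+i}(G)=\sigma_i(P_{\mathcal U}Z)+o(\epsilon)$, which proves (2.1). ∎

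### S1.4 Proof of Theorem 3.1

We return to the original units. All the fits concerned are accurate by Lemma S2.4. The hypothesis is equivalent to $N^2=o(\Lambda^2n)$.

Fix a unit $v\in\mathrm{span}(C)$. By (S2) and Lemma S2.1(a), $\|E(P_Vv-v)\|\lesssim N/\Lambda=o(\sqrt n)$. Let $O$ be a $T\times(T-k_1k_2)$ matrix, determined by the factors, with orthonormal columns orthogonal to the factor series. Then

$$(XV)(XV)^\top\succeq(XP_Vv)(XP_Vv)^\top,\qquad (XP_Vv)O=(Ev)O+o(\sqrt n).$$

At a least squares fit, Lemma S2.1(b) gives $\lambda_{m_1}=\sigma_{m_1}^2(XV)\gtrsim n$. If $p_1=o(T)$, it gives $\lambda_{m_1}\ge\sigma_{p_1}^2(XV)\gtrsim n$ at every accurate fit.

By (S2), the ratios before $k_1$ are bounded, and the ratio at $k_1$ is $\gtrsim\Lambda^2/N$. The later ratios are $\lesssim N/n=o(\Lambda^2/N)$. ∎

### S1.5 Proofs of Theorem 3.2 and Corollary 3.1

The hypotheses of Theorem 3.2 imply $p_2\gg n$ and $\kappa=o(\tau)$. By Theorem 2.2, the ratio at $k_1$ has order $\tau^{-2}$, while the ratio at $k_1+1$ is $\gtrsim\epsilon^{-2}\gg\tau^{-2}$. Earlier ratios are bounded, and so are later ones at a least squares fit. This proves (1) and the claim about limit fits.

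For the iterates we use Theorem 2.1. Suppose that $\eta_s/\tau$ exceeds a large constant. Then all ratios after $k_1$ are $\lesssim\eta_s^{-2}$ and the ratio at $k_1$ is $\gtrsim\tau^{-2}$, so $\hat k_1=k_1$. Suppose instead that $\eta_s/\tau$ is below a small constant. Then the ratio at $k_1$ is $\lesssim\tau^{-2}$ and the next one is $\gtrsim(\eta_s+\kappa)^{-2}$, so $\hat k_1>k_1$. This proves (2).

Sufficiency in Corollary 3.1(1) is Theorem 3.1. If the condition fails, then $p_2\ge cTp_1n\gg n^2$ along a subsequence. Take a model satisfying Assumption 2.4, and multiply $R$ by a small constant $b$. The constants in Theorem 2.2 do not depend on $b$. The ratio at $k_1$ is $\lesssim b^2Tp_1$ and the next is $\gtrsim p_2/n\ge cTp_1$. So the rule fails for small $b$.

In part (2), the case $\xi=0$ is Theorem 3.1. Otherwise Theorem 2.2 applies. By (S1) and (S2), the only unbounded ratios are

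$$\frac{\lambda_{k_1}}{\lambda_{k_1+1}}\sim\frac{\mu Tp_1}{d(1+\delta)},\qquad \frac{\lambda_{k_1+1}}{\lambda_{k_1+2}}\sim\frac{d(1+\delta)p_2}{\{k_2+d(1+1/\delta)^2\}T}.$$

The second divided by the first tends to $\xi/\xi^*$. ∎

## S2 Propositions and Lemmas

The first lemma collects standard net bounds; compare Tomioka and Suzuki (2014).

**Lemma S2.1.** *Under Assumption 2.3, the following hold with high probability.*

*(a) $\|Ev\|\lesssim\sqrt N\|v\|$ for all $v$, and $\|E\bar C\|+\|EV_0\|\lesssim\sqrt n$.*

*(b) Let $H$ be a centered $q\times q'$ Gaussian matrix whose covariance eigenvalues are bounded above and below, with $q,q'\to\infty$. Then $\sigma_{m_1}(H)\gtrsim\sqrt{q+q'}$. If $q=o(q')$, then $\sigma_q(H)\gtrsim\sqrt{q'}$.*

*Under Assumption 2.4, we also have the following.*

*(c) If $p_2\gg n$, then (S3) holds with high probability in rescaled units.*

*(d) Let $\mathcal W\subset\mathbb R^{p_2}$ and $\mathcal T\subset\mathbb R^T$ be fixed subspaces with $p_1+\dim\mathcal W+\dim\mathcal T=o(T)$. With probability $1-O(e^{-\sqrt T})$, uniformly over unit $x\perp a$ and unit $w\in\mathcal W$, we have $\|x^\top Ew\|^2\sim T$ and $\|(x^\top Ew)P_{\mathcal T}\|^2=o(T)$.*

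*Proof.* The norm of a multilinear form in at most four vectors is at most twice its maximum over $1/8$-nets of the unit spheres. If the total dimension is $O(r)$, the product of the nets has $e^{O(r)}$ points. Two bounds follow, each outside an event of probability $O(e^{-r})$. A Gaussian form of bounded variance has norm $O(\sqrt r)$. By Bernstein's inequality, an average of $r'\ge r$ independent products of two such forms is within $O(\sqrt{r/r'})$ of its mean.

The first bound gives (a). For (c), the form $x'^\top\hat\Sigma[xg^\top]g'$ is $p_2^{-1}$ times a sum of $p_2-k_2$ independent products, each with mean $(x'^\top\Sigma x)(g^\top g')$. Apply the second bound with $r=n$, and sum over a singular value decomposition of each component of $D$. For (d), apply both bounds with $r=\sqrt T+p_1+\dim\mathcal W+\dim\mathcal T$.

For (b), first let $q=o(q')$, allowing bounded $q$. For a fixed unit $x$, the variable $\|x^\top H\|^2$ stochastically dominates a constant multiple of $\chi^2_{q'}$. Also $\|H\|\lesssim\sqrt{q'}$. A union bound over a fine net with $e^{O(q)}$ points gives $\sigma_q(H)\gtrsim\sqrt{q'}$. The general claim follows by keeping only $m_1$ rows or $m_1$ columns. ∎

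Part (b) of the next lemma is a classical expansion; see Stewart (1984).

**Lemma S2.2.** *Let $M=M_0+H$, where $M_0$ has rank $k$.*

*(a) $\|P_M^\perp P_{M_0}\|\le\|H\|/\sigma_k(M_0)$.*

*(b) If $\|H\|=o(\sigma_k(M_0))$, then $\sigma_{k+i}(M)=\sigma_i(P_{M_0}^\perp HP_{M_0^\top}^\perp)+o(\|H\|)$.*

*Proof.* Part (a) follows from $P_M^\perp M_0M_0^+=-P_M^\perp HM_0^+$. For (b), write $M$ in blocks adapted to the singular spaces of $M_0$. Block elimination multiplies $M$ on each side by $I+o(1)$. It leaves $\mathrm{diag}(M_{11},H_{22}-H_{21}M_{11}^{-1}H_{12})$, whose second block is $H_{22}+o(\|H\|)$. ∎

The next lemma controls one update even when the core is nearly singular.

**Lemma S2.3.** *Let $U$ have $m$ orthonormal columns, let $G=U^\top Z$, and let $U'$ minimize $\|Z-U'G\|_F$ subject to $U'^\top U'=I$.*

*(a) $ZG^\top=U'H$ with $H=(GZ^\top ZG^\top)^{1/2}$, and $\|Z-UG\|_F^2-\|Z-U'G\|_F^2\ge\|(U'-U)G\|_F^2$.*

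*(b) If $Z=(U+\Gamma)G+\Xi$ and $U^\top\Gamma=0$, then $\|U'G-Z\|\lesssim\|\Gamma\|\|\Gamma G\|+\|\Xi\|$.*

*Proof.* The matrix $U'$ maximizes $\mathrm{tr}(U'^\top ZG^\top)$, so it is a polar factor of $ZG^\top$. The decrease in loss equals $\mathrm{tr}\{(U'-U)^\top(U'-U)H\}$. Since $H^2\succeq(GG^\top)^2$, we have $H\succeq GG^\top$, which proves (a).

For (b), the matrix $\tilde U=(U+\Gamma)(I+\Gamma^\top\Gamma)^{-1/2}$ has orthonormal columns, and

$$U+\Gamma-\tilde U=\tilde U\{(I+\Gamma^\top\Gamma)^{1/2}+I\}^{-1}\Gamma^\top\Gamma .$$

Hence $\|Z-\tilde UG\|\le\|\Gamma\|\|\Gamma G\|+\|\Xi\|$. Put $\Delta=(U'-\tilde U)G$, which has rank at most $m$. Optimality of $U'$ gives $\|\Delta\|_F^2\le2\sqrt m\,\|\Delta\|_F\|Z-\tilde UG\|$, and (b) follows. ∎

In the same way, $V_{s+1}$ is a polar factor of $\langle X,U_{s+1}G\rangle$. Call a fit *stationary* if $P_U$ commutes with $ZZ^\top$ and $\langle X,UG\rangle=V\langle G,G\rangle$, where $Z=XV$.

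**Lemma S2.4.** *Under Assumptions 2.1 and 2.3, least squares fits are accurate and stationary. If Assumption 2.2 also holds, then the iterates $s\ge1$ are accurate, limit fits are accurate and stationary, and $\|P_{U_1}^\perp P_R\|\lesssim\sqrt n/\Lambda$. If moreover Assumption 2.4 holds and $p_2\gg n$, these iterates are regular.*

*Proof.* Put $\Delta=\hat S-S$. Lemma S2.1(a) gives

$$\|X-\hat S\|_F^2-\|E\|_F^2=\|\Delta\|_F^2+O(\sqrt N\|\Delta\|_F).$$

So accuracy is equivalent to having loss at most $\|E\|_F^2+O(N)$. This covers least squares fits, which are stationary by the first-order conditions. The loss decreases along the iteration, so for the iterates it suffices to treat $s=1$.

Put $Z=XV_0$ and $Q=U_1U_0^\top$. We have $ZZ^\top U_0=(SV_0)(SV_0)^\top U_0+O(\Lambda\sqrt n)$. Lemmas S2.2(a) and S2.3(a) give the bound on $\|P_{U_1}^\perp P_R\|$.

Next, $\mathrm{tr}(QZZ^\top)$ is the nuclear norm of $ZZ^\top U_0$, which is $\gtrsim\Lambda^2$. The first part of (S1) then gives $\mathrm{tr}(QRR^\top)\gtrsim\|R\|^2$. By the second part,

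$$\langle X,QZ\rangle=\langle S,QS\rangle V_0+O(\Lambda\sqrt N),\qquad \sigma_{k_2}(\langle S,QS\rangle V_0)\gtrsim\Lambda^2. \tag{S12}$$

Hence $\|P_{V_1}^\perp P_C\|\lesssim\tau$. The two subspace bounds and Lemma S2.1(a) show that $(U_1,V_1)$ is accurate.

Let $(U_s,V_s)\to(U,V)$ along a subsequence. The decrease in loss at each update tends to zero, and it is continuous in the inputs of that update. So $U$ itself solves the row update at the limit. By Lemma S2.3(a), $U_{s+1}U_s^\top XV_s\to UG$, so $V$ solves the column update at the limit. The two polar decompositions give stationarity.

For regularity, suppose that the core at step $s$ has linearly independent components, as it almost surely does at $s=0$. By injectivity, $\langle X,U_{s+1}G\rangle$ has rank $m_2$ and so spans $\mathrm{span}(V_{s+1})$. Thus the next iterate is regular. A regular fit satisfies $\langle A(V),UG\rangle=V^\top V=I$, so its core again has independent components. ∎

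**Lemma S2.5.** *Under the conditions of Theorem 2.1, $\gamma_1\gtrsim1$ with high probability, and $1/\alpha=O_p(\sqrt n)$.*

*Proof.* We use the original units. Split $V_0$ so that its last $d$ columns are orthogonal to $C$, and split its core accordingly as $(G_\parallel,G_\perp)$. At step 1, the constraint $\langle X\bar C,B\rangle=0$ gives

$$U_1^\top B=(G_\perp-G_\parallel L)K,\qquad L=\langle X\bar C,U_1G_\parallel\rangle^{-1}\langle X\bar C,U_1G_\perp\rangle,$$

for some $d\times d$ matrix $K$. By (S12) and $\|U_0^\top EV_0\|_F\lesssim\sqrt T$, we have $\|L\|\lesssim\sqrt T/\Lambda=o(1)$. Thus $\|G_\perp-G_\parallel L\|_F\lesssim\sqrt T$, and the normalization of $B$ in (S5) forces $\sigma_d(K)\gtrsim T^{-1/2}$.

Project the time index on the orthogonal complement of the factor series. Then $G_\parallel L$ becomes $o(\sqrt T)$. The $m_1d$ projected series of $G_\perp$ have Gram matrix $T\{I_d\otimes U_0^\top\Sigma U_0+o(1)\}$, by the law of large numbers. Hence $\gamma_1\gtrsim\sqrt T\,\sigma_d(K)\gtrsim1$.

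For $\alpha$, put $Z=XV_0$ and $M=ZZ^\top$. Since $m_1\ge k_1+2$, there is a deterministic unit $y\in\mathrm{span}(U_0)$ orthogonal to $R$ and $a$. The vectors $Z^\top y$ and $Z^\top a$ are independent isotropic Gaussians, independent of $S$. Since $\Lambda\gg n$,

$$|a^\top My|^{-1}=O_p(T^{-1/2}),\qquad \|P_R^\perp My\|=O_p(\sqrt{nT}),\qquad \|P_RMy\|+\|U_0^\top Ma\|=O_p(\Lambda).$$

Let $w=P_{U_1}a$, so that $\|w\|=\alpha$. The columns of $MU_0$ lie in $\mathrm{span}(U_1)$, so $U_0^\top Mw=U_0^\top Ma$. Using $M=(SV_0)(SV_0)^\top+O(\Lambda\sqrt n)$ and Assumption 2.2, we get $\|P_Rw\|=O_p\{(1+\alpha\sqrt n)/\Lambda\}$. Therefore

$$|a^\top My|=|w^\top My|=O_p(1+\alpha\sqrt{nT}).$$

Together with the first estimate, this gives $1/\alpha=O_p(\sqrt n)$. ∎

**Lemma S2.6.** *In rescaled units, a regular fit has $\lambda_{k_1+1}=d(1+\delta)+O(\psi)+o(1)$ and $\mathcal L=d(1+\delta)+O(\psi)+o(1)$.*

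*Proof.* By (S5) and $\vartheta\le\psi$,

$$P_UZ=(P_USV_\parallel,\,0)+(0,\,(1+\delta)aa^\top B)+O(\psi+\epsilon+\tau),\qquad (1+\delta)\|a^\top B\|_F^2=d+O(\psi^2+\epsilon).$$

The first term has rank $k_1$ and nonzero singular values of order $1/\tau$. Its column space is within $O(\tau)$ of $\mathrm{span}(R)$, which is orthogonal to $a$. Lemma S2.2(b) gives the first claim.

For the second, $\mathcal L=\|a^\top P_UZ\|^2$, and $\|a^\top P_US\|=\|a^\top P_U^\perp S\|\lesssim\vartheta$ by accuracy. ∎

**Proposition S2.1.** *Assume the conditions of Theorem 2.1 and use rescaled units. Let unprimed symbols refer to step $s\ge1$ and primed symbols to step $s+1$. Then*

*(a) $|\vartheta'-f(\vartheta)|\lesssim\kappa/\gamma$;*

*(b) $\psi'\le f(\psi)+O(\vartheta^2+\kappa)$;*

*(c) $\gamma'\ge\gamma\{(1+\delta\cos^2\vartheta)(1+\delta\cos^2\vartheta')\}^{-1/2}-O(\epsilon+\tau)$;*

*(d) $\|P_*^\perp Z'\|\lesssim\psi'+\kappa$.*

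*Proof. The row update.* By (S5), $ZZ^\top=(SV)(SV)^\top+O\{(\epsilon+\tau)/\tau\}$. Lemmas S2.2(a) and S2.3(a) give $\|P_{U'}^\perp P_R\|\lesssim\tau(\epsilon+\tau)$. Lemma S2.4 gives the same bound at step 1. So at every step

$$\|P_U^\perp P_R\|\lesssim\tau(\epsilon+\tau)\lesssim\kappa. \tag{S13}$$

Put $\Phi=\Sigma\{U+P_U^\perp\bar R(U^\top\bar R)^+\}=\Sigma U+O(\kappa)$. Since $\Sigma R=R$, we have $SV=\Phi U^\top SV$ exactly. By (S5), $Z=\Phi U^\top\{SV+A(V)\}+O(\kappa)$. Multiplying by $U^\top$ and eliminating the term in braces gives

$$Z=(U+\Gamma)G+O(\kappa),\qquad U+\Gamma=\Phi(U^\top\Phi)^{-1}=\Sigma U(U^\top\Sigma U)^{-1}+O(\kappa),\qquad U^\top\Gamma=0. \tag{S14}$$

In proving (a), we may assume that $\gamma/\kappa$ exceeds a large constant. Then $\sigma_{m_1}(G)\ge\gamma/2$ by (S6). So $U'$ spans the columns of

$$ZG^+=\Sigma U(U^\top\Sigma U)^{-1}+O(\kappa/\gamma).$$

The main term has singular values at least one, and its span makes angle $f(\vartheta)$ with $a$. Lemma S2.2(a) proves (a).

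Next, $P_U^\perp\Sigma U=\delta P_U^\perp aa^\top U$ gives $\|\Gamma\|\lesssim\vartheta+\kappa$. By (S5), (S13) and (S14),

$$\|\Gamma G\|\le\|P_U^\perp Z\|+O(\kappa)\lesssim\vartheta+\epsilon+\tau .$$

With $Q=U'U^\top$, Lemma S2.3(b) yields

$$\|QZ-Z\|\lesssim\vartheta^2+\kappa. \tag{S15}$$

Applied to $Z_\parallel$, this gives $\|(Q-I)P_R\|\lesssim\tau\vartheta^2+\kappa$. The same bound holds for $\|(Q^\top-I)P_R\|$, by (S13) and the identity $Q^\top-I=Q^\top(I-Q)-P_U^\perp$.

*The column update.* The range of $A'$ is spanned by the components of $QZ$. By (S15), $QZ_\parallel=SV_\parallel+O(1)$, so $\langle X\bar C,QZ_\parallel\rangle$ has an inverse of norm $O(\tau^2)$. The constraint $\langle X\bar C,B'\rangle=0$ gives

$$B'=Q(Z_\perp-Z_\parallel L)K,\qquad L=\langle X\bar C,QZ_\parallel\rangle^{-1}\langle X\bar C,QZ_\perp\rangle,$$

with $K$ invertible. By (S5),

$$\langle S\bar C,\Sigma B\rangle=\langle S\bar C,B\rangle=-\langle E\bar C,B\rangle=O(\epsilon).$$

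Hence

$$\langle X\bar C,QZ_\perp\rangle=\langle(Q^\top-I)S\bar C,\Sigma B\rangle+O(\epsilon/\tau)=O\{(\tau\vartheta^2+\kappa)/\tau\}.$$

Since $\|Z_\parallel\|\lesssim1/\tau$, it follows that

$$B'=(Q\Sigma B+\Xi)K,\qquad \|\Xi\|_F\lesssim\tau\vartheta^2+\kappa. \tag{S16}$$

By (S15), the bracket equals $\Sigma B+O(\vartheta^2+\kappa)$. This also holds in Frobenius norm, since the arrays are thin. For each $h\ne0$ we have $\|\Sigma Bh\|_F\gtrsim\|h\|$, and $\Sigma Bh$ makes angle at most $f(\psi)$ with $\{ag^\top:g\in\mathbb R^T\}$. This proves (b).

Put $J=U^\top\Sigma U$, so that $J\succeq I$ and $\|J\|=1+\delta\cos^2\vartheta$. By (S16),

$$U'^\top B'=\{JU^\top B+O(\epsilon+\tau)\}K .$$

The definition of $\gamma$ gives $\gamma'\ge\{\gamma-O(\epsilon+\tau)\}\sigma_d(K)$. For unit $h$, the normalizations of $B'$ and $B$ in (S5) give

$$1-O(\epsilon)\le\|J'\|^{1/2}\|B'h\|_F\le\|J'\|^{1/2}\{\|J\|^{1/2}+O(\epsilon+\tau)\}\|Kh\|.$$

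Thus $\sigma_d(K)\ge(\|J\|\|J'\|)^{-1/2}-O(\epsilon+\tau)$, which proves (c).

Finally, put $D=\tau^2QZ_\parallel$ and $\tilde V=\langle X,D\rangle$. Then $A'(\tilde V)=D$, $\|P_R^\perp D\|\lesssim\tau^2$ and $\|\tilde V\|\lesssim1$. Also $\bar C^\top\tilde V$ has a bounded inverse. So $V'=\tilde VK_1+V'_\perp K_2$ with $K_1,K_2$ bounded. Consequently $\|P_*^\perp A'(V')\|\lesssim\tau^2+\psi'$, and the first relation in (S5) proves (d). ∎
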